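# Duality gaps of scenario decomposition are PSPACE-hard with three states per stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic programs with one integer state variable, tabulated transition costs and one independent fair coin per stage. Their optimal value is found by dynamic programming, and the bound of nodal decomposition can be approximated in polynomial time. Dentcheva and Römisch proved that scenario decomposition gives a bound that is at least as good. We show that this bound is hard to obtain. With two states it has no duality gap. With three states, $T$ stages and costs in $[0,1]$, it is PSPACE-complete to distinguish a zero gap from a gap of at least $T^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$. An error of $T/\log T$ is achievable in polynomial time. With polynomially many states, it is PSPACE-hard to decide whether scenario decomposition closes all or none of the nodal gap. Comparing scenario and geographical decomposition is PSPACE-hard for two locations.

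**Key words:** Stochastic programming, scenario decomposition, nodal decomposition, duality gap, computational complexity
**MSC:** 90C15, 90C11, 90C60

## 1 Introduction

Let $\xi_2,\dots,\xi_T$ be independent fair bits, let $\xi_1=0$, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. At stage $t$ a system occupies a state $z_t$ in a finite set $Z$ of consecutive integers. We consider the problem

$$V=\min\Big\{\mathbb E\sum_{t=1}^T f_t(\xi_t,z_{t-1},z_t):\ z_t\in Z\text{ is }\mathcal F_t\text{-measurable}\Big\},\tag{1}$$

where $f_1$ depends on $z_1$ only. The input consists of the $T$ rational tables $f_t$; the $2^{T-1}$ scenarios are not listed. Backward recursion gives $V$ in $O(T|Z|^2)$ arithmetic operations.

Problem (1) is a special case of the model of Dentcheva and Römisch [7], with decisions $x_t=(z_t',z_t)\in Z\times Z$ and linear dynamics $z_t'=z_{t-1}$. Nodal decomposition dualizes the dynamics and yields a bound $D^d$. Scenario decomposition dualizes the nonanticipativity of the decisions and yields a bound $D^{na}$. By [7, Theorem 4.1],

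$$D^d\le D^{na}\le V.\tag{2}$$

One would like to improve (2) by an efficiently computable estimate of what scenario decomposition gains, or by a test for when it is exact. Our main result, Theorem 4.1, limits such improvements. For costs in $[0,1]$, both outer terms of (2) can be approximated to any fixed accuracy in polynomial time. Approximating the middle term within $T^{1-\varepsilon}$ is PSPACE-hard as soon as $|Z|=3$. Neither the number of states nor the exponent can be improved (Proposition 2.2).

In Section 5 we allow polynomially many states and construct instances in which $D^{na}$ equals one of the two ends of (2), but it is PSPACE-hard to tell which. Section 6 treats the comparison with geographical decomposition.

The reason for the threshold is as follows. The scenario relaxation permits a random trajectory in each scenario and requires only its mean to be nonanticipative. On two states the mean determines the distribution. On three states one parameter remains, and it may depend on the future. We make this parameter select an order statistic of earlier quantities. The relaxation thereby acquires a long memory, which problem (1) does not have.

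Duality gaps of stochastic integer programs are studied in [3, 13, 17]. The closest continuation of (2) known to us is due to Daryalal, Bodur and Luedtke [6]. They restrict the multipliers to decision rules and prove that the ordering survives for suitable basis functions. Corollary 4.4 limits what efficiently computable rules of this kind can achieve. Gaps can be closed by changing the formulation, through binary state variables [19] or nonlinear penalties [1, 4, 18]. Our results concern linear multipliers on a scalar state.

Hardness results for stochastic programs and stochastic games appear in [2, 5, 8, 9, 11]. There the optimization problem itself is hard, whereas (1) is easy. Průša and Werner [12] showed that a linear relaxation of a labeling problem with three labels is as hard as general linear programming, which is a result of a similar spirit. We are not aware of an earlier hardness result for the scenario bound in a polynomially solvable class.

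We borrow two tools. Section 3 writes the interactive proof of Shamir [14], in the form given by Shen [15], as linear inequalities. Section 4 builds on the representation of a sum of largest values as a minimum over a threshold (see [10]).

## 2 The relaxations and their convex equivalents

Since $Z$ is finite, both dual problems are linear programs. Their convex equivalents [7, Propositions 3.4 and 3.5] therefore need no constraint qualification. We write $g^{**}$ for the convex envelope of $g$ in the state variables. Then

$$D^d=\min\Big\{\mathbb E\sum_{t=1}^T f_t^{**}(\xi_t,m_{t-1},m_t):\ m_t\in\operatorname{co}Z\text{ is }\mathcal F_t\text{-measurable}\Big\}.\tag{3}$$

Let $F(\xi,z)=\sum_t f_t(\xi_t,z_{t-1},z_t)$. A *relaxed solution* assigns to every scenario $\xi$ a distribution $Q_\xi$ on $Z^T$ such that each mean $m_t(\xi)=\sum_z Q_\xi(z)z_t$ is $\mathcal F_t$-measurable. The corresponding condition on $z_t'$ follows automatically. We have

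$$D^{na}=\min_Q\ \mathbb E\sum_z Q_\xi(z)F(\xi,z)=\min_m\ \mathbb E\,F^{**}(\xi,m),\tag{4}$$

where $Q$ ranges over relaxed solutions and $m$ over nonanticipative processes in $\operatorname{co}Z$. Feasible policies of (1) are the relaxed solutions consisting of point masses.

**Lemma 2.1**

*(1) If $g:Z^k\to\mathbb R$ changes by at most $\Lambda$ when one argument is changed, then $g^{**}$ is $\Lambda$-Lipschitz in each argument.*

*(2) If $f_\tau$ depends on $z_\tau$ only, then $V$ and $D^{na}$ are the sums of the corresponding values for the stages $1,\dots,\tau-1$ and $\tau,\dots,T$.*

**Proof:** (1) Take a distribution attaining $g^{**}(m)$. To raise $m_t$ by $d>0$, reset $z_t$ to $\max Z$, independently, with probability $d/(\max Z-m_t)$. The point changes with probability at most $d$, since the probability of $z_t\ne\max Z$ is at most $\max Z-m_t$. Lowering $m_t$ is symmetric.

(2) The assertion for $V$ follows from backward recursion. Relaxed solutions of the two parts combine by taking products. Conversely, a relaxed solution of the whole problem gives one for the first part by averaging over $\xi_\tau,\dots,\xi_T$, and one for the second part by fixing $\xi_1,\dots,\xi_\tau$. □

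**Proposition 2.2** *Let all costs lie in $[0,1]$.*

*(1) $D^d$ can be computed within an error $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*(2) $D^{na}$ can be computed within an error $\epsilon$ in space polynomial in the same quantities.*

*(3) For each integer $k\ge1$, $D^{na}$ can be computed within an error $T/k$ in time $2^{O(k)}$ times a polynomial in the input length.*

*(4) If $|Z|=2$, then $D^d=D^{na}=V$.*

**Proof:** By Lemma 2.1, restricting the means in (3) or (4) to a grid of mesh $\epsilon/(4T)$ changes the value by at most $\epsilon/2$. The discretized problem (3) is solved by backward recursion, which proves (1).

The number $F^{**}(\xi,m)$ is the value of a linear program of polynomial size, whose variables are the distributions of the pairs $(z_{t-1},z_t)$. We round these numbers to a fixed binary precision and evaluate the alternating minima and averages in (4) depth first. This proves (2).

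For (3), replace $f_{k+1},f_{2k+1},\dots$ by zero. The value changes by at most $T/k$, and the problem splits into parts with fewer than $2^k$ scenarios each. Their bounds are computed by linear programming.

For (4), take an optimal $m$ in (3). At every node choose a distribution of $(z_{t-1},z_t)$ attaining $f_t^{**}$. Its marginals are determined by $m_{t-1}$ and $m_t$, so these distributions define a randomized Markov policy with cost $D^d$. Hence $V\le D^d$. □

Part (4) is the familiar exactness for binary states (cf. [19]). Part (3) with $k=\lceil\log_2T\rceil$ gives the error $T/\log_2 T$ in polynomial time.

## 3 Linear inequalities in nonanticipative variables

A *system* consists of an integer matrix $A=(a_{ij})$, with rows $i=1,\dots,r$ and columns $j=0,\dots,n$, and a set $\mathcal J\subseteq\{1,\dots,n\}$. We put

$$\|A\|=\sum_{i,j}|a_{ij}|,\qquad B=2r+4\|A\|.$$

Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ be any filtration on a finite probability space. For $j\in\mathcal J$, let $\beta_j$ be a $\mathcal G_j$-measurable fair bit independent of $\mathcal G_{j-1}$.

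Deciding the truth of a closed quantified Boolean formula with a 3-CNF matrix is PSPACE-complete [16].

**Lemma 3.1** *From such a formula $\Phi$ one can compute in polynomial time a system, with $\|A\|\ge1$ polynomially bounded, that has the following properties.*

*(1) If $\Phi$ is true, there is a vector $v\in\{0,1\}^{n+1}$, depending on the bits, with $Av\le0$, $v_0=1$ and $v_j=\beta_j$ for $j\in\mathcal J$. Each $v_j$ is a function of the bits $\beta_i$ with $i\le j$.*

*(2) Let $\Phi$ be false. Let $w_j$ be $\mathcal G_j$-measurable for every $j$, and let $\delta\ge0$ be a random variable such that*

$$w_j\ge-\delta\ \ (0\le j\le n),\qquad |w_j-\beta_jw_0|\le\delta\ \ (j\in\mathcal J),\qquad (Aw)_i\le\delta\ \ (1\le i\le r).$$

*Then $\mathbb Ew_0\le B\,\mathbb E\delta$.*

**Proof:** We may assume that every variable occurs at most three times in the clauses. To achieve this, replace its occurrences by new innermost existential variables, tied to it by a cycle of implications. Let the variables be $u_1,\dots,u_N$, in the order of quantification.

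Represent each clause by a polynomial of degree at most one per literal that agrees with it on Boolean points. Let $P$ be the product of these polynomials. Define the operators

$$\mathsf L_ig=(1-u_i)g|_{u_i=0}+u_ig|_{u_i=1},\qquad \forall_ig=g|_{u_i=0}\,g|_{u_i=1},\qquad \exists_ig=1-(1-g|_{u_i=0})(1-g|_{u_i=1}).$$

Starting from $P$, apply for $i=N,\dots,1$ first $\mathsf L_1,\dots,\mathsf L_i$ and then the quantifier of $u_i$. All polynomials obtained have degree at most three in each variable, and the last is the truth value of $\Phi$.

List these polynomials in reverse order, and then continue from $P$ by removing one clause factor at a time. We obtain a sequence $P_0,\dots,P_K$ in which $P_0$ is the truth value and $P_K=1$. Each $P_{k-1}$ arises from $P_k$ by an operator or by multiplication with a clause polynomial. We work over the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge6K$.

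Let $b_1,\dots,b_K$ be independent uniform elements of $\mathbb F$. Start with $p^0=0\in\mathbb F^N$. If round $k$ involves an operator on $u_i$, obtain $p^k$ from $p^{k-1}$ by replacing coordinate $i$ with $b_k$. In a clause round put $p^k=p^{k-1}$. Set $\tau_k=P_k(p^k)$. Then $\tau_k=g_k^*(b_k)$, where $g_k^*$ is a univariate polynomial of degree at most three determined by $b_1,\dots,b_{k-1}$. In a clause round it is constant.

For a univariate polynomial $g$ of degree at most three, define $\operatorname{in}_k(g)$, according to the type of round $k$, as

- $(1-p_i^{k-1})g(0)+p_i^{k-1}g(1)$ for $\mathsf L_i$;
- $g(0)g(1)$ for $\forall_i$;
- $1-(1-g(0))(1-g(1))$ for $\exists_i$;
- $g(0)$ times the value of the clause polynomial at $p^{k-1}$ in a clause round.

Then $\operatorname{in}_k(g_k^*)=\tau_{k-1}$, and $\operatorname{in}_k$ depends on at most three of $b_1,\dots,b_{k-1}$.

The variables of the system are $v_0$ and then, for $k=1,\dots,K$ in turn, one variable $y_{k,g}$ for each such $g$, followed by one variable for each bit of $b_k$. The indices of the bit variables form $\mathcal J$. For $a\in\mathbb F$ put

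$$I_k(a)=\sum_{\operatorname{in}_k(g)=a}y_{k,g},\qquad O_k(a)=\sum_{g(b_k)=a}y_{k,g},\qquad O_0(a)=I_{K+1}(a)=v_0\mathbf 1_{\{a=1\}}.$$

We want to impose

$$\sum_gy_{k,g}\le v_0\quad(1\le k\le K),\qquad I_k(a)\le O_{k-1}(a)\quad(1\le k\le K+1,\ a\in\mathbb F).\tag{5}$$

The coefficients of an inequality of the second kind depend on the bits of at most four field elements. We write one row for every assignment of these bits. To its right-hand side we add $v_j$ for each bit assigned $0$, and $v_0-v_j$ for each bit assigned $1$. The resulting system has polynomial size and polynomial $\|A\|$.

If $\Phi$ is true, take $y_{k,g}=\mathbf 1_{\{g=g_k^*\}}$. Since $\tau_0=\tau_K=1$, the conditions (5) hold. A row belonging to a wrong assignment has left-hand side at most one and right-hand side at least one. This proves (1).

Let $\Phi$ be false. Put $v_j=w_j^+$ for $j\notin\mathcal J$ and $v_j=\beta_jv_0$ for $j\in\mathcal J$. Then $|v_j-w_j|\le2\delta$, so the total violation $e=\sum_i(Av)_i^+$ is at most $B\delta/2$. The rows belonging to the realized bits are exactly (5).

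A polynomial $g\ne g_k^*$ agrees with $g_k^*$ at $b_k$ with conditional probability at most $3/|\mathbb F|$. Moreover, $y_{k,g_k^*}\le I_k(\tau_{k-1})$. Therefore

$$\mathbb E\,O_k(\tau_k)\le\mathbb E\,I_k(\tau_{k-1})+\frac3{|\mathbb F|}\,\mathbb E\sum_gy_{k,g}.$$

We chain these estimates with (5), using each row at most once. Since $O_0(\tau_0)=0$ and $I_{K+1}(\tau_K)=v_0$, we get

$$\mathbb Ev_0\le\mathbb Ee+\frac{3K}{|\mathbb F|}\,\mathbb Ev_0.$$

Thus $\mathbb Ew_0\le\mathbb Ev_0\le2\,\mathbb Ee\le B\,\mathbb E\delta$. □

## 4 Scenario decomposition with three states

**Theorem 4.1** *Fix $\varepsilon\in(0,1)$. Consider instances of (1) with $Z=\{-1,0,1\}$ and costs in $[0,1]$, under the promise that either $D^{na}=V$ or $D^{na}\le V-T^{1-\varepsilon}$. Deciding which alternative holds is PSPACE-complete.*

We start from the system of Lemma 3.1 and first construct an instance with polynomially bounded costs of either sign.

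### 4.1 Construction of the instance

We represent the variables as increments of *levels* $L_1,\dots,L_C$, putting $w_j=L_{j+2}-L_{j+1}$ for $j=0,\dots,n$. The levels are to be nondecreasing and to satisfy a list of equations

$$L_{\ell_4}-L_{\ell_3}=\vartheta\,(L_{\ell_2}-L_{\ell_1}),\qquad \ell_1\le\ell_2,\quad \ell_3\le\ell_4,\tag{6}$$

where $\vartheta$ is either $1$ or one of the bits. The list is formed in the following order.

1. For $j=0,\dots,n$, equation number $j$ is $w_j=\beta_jw_0$ if $j\in\mathcal J$. Otherwise it is the trivial equation $w_j=w_j$.
2. For each row $i$ we append consecutive new increments: first $a_{ij}$ copies of each $w_j$ with $a_{ij}>0$, then a slack, and then $|a_{ij}|$ copies of each $w_j$ with $a_{ij}<0$. Each copy is equated to its original. A further equation says that the first group and the slack have the same sum as the second group. Both sums telescope, so this equation has the form (6).
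3. We append levels until $C+1=2^h$ for an integer $h$. We add trivial equations so that every level occurs in the list.

Let $J$ be the number of equations, and put $T_0=5J+1$ and $T=T_0+h$. Equation number $j$ occupies the stages $t+1,\dots,t+5$, where $t=5j+1$. The stages

$$t+1,\quad t+2,\quad t+4,\quad t+5$$

receive the *labels* $\ell_2,\ell_1,\ell_3,\ell_4$, respectively. If the equation involves a bit, that bit is $\xi_{t+3}$.

We write $\ell(t)$ for the label of a labeled stage $t$, and $\nu_t$ for the reciprocal of the number of stages with that label. The last $h$ coins determine a uniformly distributed *query*

$$c=\sum_{i=1}^h2^{i-1}\xi_{T_0+i}\in\{0,\dots,C\}.$$

Let $\alpha(c,\ell)$ be $1$, $\frac12$ or $0$ according as $\ell<c$, $\ell=c$ or $\ell>c$. Let $\bar\alpha(\ell)$ be its average over $c$. Define

$$M=6C+1,\qquad \kappa=\frac1{(2T+1)(C+1)},\qquad B_1=17T(\|A\|+2)B+1,\qquad \rho=\frac{\kappa}{B_1}.$$

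The cost is the sum of the following terms.

- **(a)** $M$ at every stage $t\ge2$ at which exactly one of $z_{t-1},z_t$ equals $-1$.
- **(b)** $\nu_t\big[\mathbf 1_{\{z_{t-1}=z_t=1\}}+\bar\alpha(\ell(t))(1-z_{t-1}-z_t)\big]$ at every labeled stage $t$.
- **(c)** $\kappa z_t$ at the stages $t=1,6,\dots,T_0$. In addition, at stage $t+3$ of each equation, $\kappa|z_{t+3}-z_{t+2}|$ if $\vartheta=1$ and $\kappa z_{t+3}$ if $\vartheta=0$.
- **(d)** $\frac32\mathbf 1_{\{z_1=-1\}}$ at stage 1, and $-3\cdot2^{i-1}\xi_{T_0+i}\mathbf 1_{\{z_{T_0+i}=-1\}}$ at stage $T_0+i$, for $i=1,\dots,h$.
- **(e)** $-\rho z_3$ at stage 3.

Every term involves only the current coin and two consecutive states. Hence this is an instance of (1).

### 4.2 Estimates of the relaxed cost

**Proposition 4.2** *The instance has $V=0$. If $\Phi$ is false, then $D^{na}=0$.*

**Proof:** The trajectory that equals $1$ at the stages $t+1$ and $t+4$ of every equation, and $0$ elsewhere, has cost zero. Thus $V\le0$.

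Take any relaxed solution and fix $\omega=(\xi_2,\dots,\xi_{T_0})$. The means $m_1,\dots,m_{T_0}$ do not depend on the query. Neither do the *thresholds*

$$\Theta_t=1-m_{t-1}-m_t$$

of the labeled stages. In the scenario $(\omega,c)$, put $u_c=3Q(z_1=-1)$. Let $\eta_c$ be the $Q$-probability that the sequence $\mathbf 1_{\{z_t=-1\}}$ is not constant.

We have $Q(z_t=1)=m_t+Q(z_t=-1)$, and

$$Q(z_{t-1}=z_t=1)\ge Q(z_{t-1}=1)+Q(z_t=1)-1+Q(z_{t-1}=z_t=-1).$$

Each of the probabilities involving $-1$ is at least $u_c/3-\eta_c$. Consequently,

$$Q(z_{t-1}=z_t=1)\ge(u_c-\Theta_t)^+-3\eta_c.\tag{7}$$

The terms (a) contribute at least $M\eta_c$. The terms (d) contribute at least $-(c-\frac12)u_c-3C\eta_c$.

Put $\varphi_\alpha(x)=x^+-\alpha x$, which is nonnegative for $\alpha\in[0,1]$. The weights $\nu_t$ of each label sum to one. Hence $\sum_t\nu_t\alpha(c,\ell(t))$ equals $c-\frac12$ for $c\ge1$, and $0$ for $c=0$. This gives the identity

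$$\sum_t\nu_t(u_c-\Theta_t)^+-\big(c-\tfrac12\big)u_c+\sum_t\nu_t\alpha(c,\ell(t))\Theta_t=R_c,\tag{8}$$

where

$$R_c=\sum_t\nu_t\,\varphi_{\alpha(c,\ell(t))}(u_c-\Theta_t)+\tfrac12u_0\mathbf 1_{\{c=0\}}\ge0.$$

Since the thresholds do not depend on $c$, the linear part of (b) contributes exactly the average over $c$ of the last sum in (8). By (7) and the choice of $M$, the terms (a), (b) and (d) therefore contribute on average at least

$$\frac1{C+1}\sum_c(R_c+\eta_c).$$

We turn to (c). Let $P$ be the sum of $|m_t|$ over $t=1,6,\dots,T_0$ and of $|m_{t+3}-\vartheta m_{t+2}|$ over all equations. The query $c=0$ shows that

$$m_t\ge-u_0/3-\eta_0\ge-(R_0+\eta_0)\qquad(t\le T_0).$$

Thus $m_t\ge|m_t|-2(R_0+\eta_0)$. Together with Jensen's inequality, this shows that (c) contributes at least $\kappa P-2\kappa T(R_0+\eta_0)$.

Set $\Delta=P+\sum_c(R_c+\eta_c)$. By the choice of $\kappa$,

$$\text{the expected cost given }\omega\text{ is at least }\ \kappa\Delta-\rho m_3.\tag{9}$$

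It remains to show that $\mathbb Em_3\le B_1\mathbb E\Delta$ for every policy, and for every relaxed solution if $\Phi$ is false.

Consider a stage $t$ with label $\ell$. Since $\nu_t\ge1/T$, the corresponding terms of $R_\ell$ and $R_{\ell+1}$ give

$$|\Theta_t-u_\ell|\le2T\Delta,\qquad \Theta_t\le u_{\ell+1}+T\Delta\quad(\text{if }\ell<C).\tag{10}$$

Define $L_\ell$ as the threshold of the first stage with label $\ell$. By (10), every threshold is within $4T\Delta$ of its level, and every increment of the levels is at least $-3T\Delta$. In particular, $L_2=\Theta_2$ and $L_1=\Theta_3$, so that

$$m_3=w_0+m_1\le w_0+\Delta.\tag{11}$$

For a policy, $z_1$ is deterministic and $u_c$ does not depend on $c$. Then (10) gives $w_0\le4T\Delta$, and (11) gives $m_3\le B_1\Delta$. This proves $V=0$.

Now let $\Phi$ be false. Within each equation,

$$\Theta_{t+1}-\Theta_{t+2}=m_{t+2}-m_t,\qquad \Theta_{t+5}-\Theta_{t+4}=m_{t+3}-m_{t+5}.$$

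Hence the thresholds satisfy (6) with error at most $P$, and the levels satisfy it with error at most $17T\Delta$. Adding the errors of the copies, the slack and the final equation of row $i$ yields

$$(Aw)_i\le\delta:=17T(\|A\|+2)\Delta.$$

The other inequalities in Lemma 3.1(2) hold with the same $\delta$.

Level $j+2$ first occurs in equation $j$. Thus $w_j$ is measurable with respect to $\mathcal G_j=\mathcal F_{5j+6}$, while $\beta_j=\xi_{5j+4}$ is independent of $\mathcal G_{j-1}$. Lemma 3.1 and (11) now give $\mathbb Em_3\le B_1\mathbb E\Delta$. By (9), $D^{na}\ge0$. □

**Proposition 4.3** *If $\Phi$ is true, then $D^{na}\le-\rho\sigma$, where $\sigma=1/(3C\|A\|)$.*

**Proof:** Take $v$ from Lemma 3.1(1) and put $L_1=2/3$. Give $w_j$ and its copies the value $\sigma v_j$, and give the slack of row $i$ the value $-\sigma(Av)_i$. The remaining increments are zero. Then all equations hold and

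$$\tfrac23=L_1\le\dots\le L_C\le1.$$

Within each equation define

$$m_{t+1}=1-L_{\ell_2},\quad m_{t+2}=L_{\ell_2}-L_{\ell_1},\quad m_{t+3}=L_{\ell_4}-L_{\ell_3},\quad m_{t+4}=1-L_{\ell_4}.$$

Put all other means equal to zero. The means lie in $[0,\frac13]$, and $\Theta_t=L_{\ell(t)}$ at every labeled stage. They are nonanticipative: a level is used only after the bits on which it depends have been observed.

For the query $c\ge1$ put $u_c=L_c$, and put $u_0=0$. Let $p=u_c/3$. With probability $p$ the trajectory is constantly $-1$. Otherwise it stays in $\{0,1\}$, with

$$Q(z_t=1)=p+m_t,\qquad Q(z_t=0)=1-2p-m_t.$$

These numbers are nonnegative because $p,m_t\in[0,\frac13]$, and they produce the mean $m_t$.

At a labeled stage we couple the consecutive marginals so that the mass of $(1,1)$ is minimal. This mass is

$$\big(2p+m_{t-1}+m_t-(1-p)\big)^+=(u_c-\Theta_t)^+.$$

At stage $t+3$ of an equation with $\vartheta=1$, the two marginals coincide and we keep the state unchanged. The other couplings are arbitrary. Joining the couplings into a Markov chain defines $Q_\xi$.

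The terms (a) and (c) contribute zero. The terms (b) and (d) contribute the average of $R_c$, which vanishes because the levels are ordered. Hence the cost is $-\rho m_3=-\rho\sigma$. □

**Proof of Theorem 4.1:** Membership in PSPACE follows from Proposition 2.2(2).

For hardness, note that the horizon $T_1$ of our instance, the absolute values of its costs, and $1/(\rho\sigma)$ are polynomially bounded in the length of $\Phi$. Add a constant to the costs and rescale them into $[0,1]$. The duality gap is then zero if $\Phi$ is false. If $\Phi$ is true, it is at least $1/\Pi$ for a polynomially bounded number $\Pi$.

Concatenate $k=\lceil(\Pi T_1)^{1/\varepsilon}\rceil$ copies. By Lemma 2.1(2), the gap is zero in the first case and at least $k/\Pi\ge(kT_1)^{1-\varepsilon}$ in the second. □

The theorem also restricts the multipliers that can be written down. For functions $\lambda_t(\xi)$ of the whole scenario, the dual functional is

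$$D(\lambda)=\mathbb E\min_{z\in Z^T}\Big[F(\xi,z)+\sum_t\big(\lambda_t-\mathbb E[\lambda_t\mid\mathcal F_t]\big)z_t\Big]\le D^{na}.$$

Recall that MA is the class of problems with polynomial-size certificates that can be checked in randomized polynomial time.

**Corollary 4.4** *Fix $\varepsilon\in(0,1)$. Suppose that every three-state instance with costs in $[0,1]$ and $D^{na}=V$ admits multipliers with $D(\lambda)\ge V-\frac12T^{1-\varepsilon}$ whose absolute values and Boolean circuit size are bounded by a fixed polynomial in the input length. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

**Proof:** Use the circuit as a certificate for the first alternative in Theorem 4.1, and truncate its outputs at the polynomial bound. The verifier samples scenarios, estimates the conditional expectations by further sampling, and solves the inner minimization by dynamic programming. The inner minimum is 1-Lipschitz in each coefficient.

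By Hoeffding's inequality, polynomially many samples determine $D(\lambda)$ within $1/10$ with probability at least $2/3$. The verifier also computes $V$. Under the second alternative, every circuit has $D(\lambda)\le V-T^{1-\varepsilon}$, so the two cases are distinguished. □

## 5 Scenario versus nodal decomposition

Theorem 4.1 does not say whether the first inequality in (2) is strict. It also uses that multipliers are attached to the decisions only, as in [7, Section 3.1], and not to the stage costs. With more states we can address both points.

**Theorem 5.1** *Consider instances of (1) in which $Z$ is part of the input and the costs are polynomially bounded nonnegative integers. Under the promise that*

$$D^d=0,\qquad V=1,\qquad D^{na}\in\{0,1\},$$

*it is PSPACE-complete to determine $D^{na}$. The hardness persists if every stage cost is made an additional decision variable whose nonanticipativity is dualized too.*

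**Proof:** Membership follows from Proposition 2.2(2) after rescaling.

For hardness, take the system of Lemma 3.1, padded with zero rows so that $r=2^h$. Put $a_{0j}=0$ for all $j$, and define

$$H=(r+1)(2\|A\|+1),\qquad B_2=4rB(\|A\|+2)+1,\qquad K=2B_2H,\qquad M=4\|A\|B_2+1.$$

A *record* consists of a mode $i\in\{0,\dots,r\}$, two integers $s,y\in[-\|A\|,\|A\|]$, and a sign. Number the pairs $(i,s)$ by $N(i,s)\in\{1,\dots,H\}$, and identify the record with the state $Ky\pm N(i,s)$. Since $K>2H$, distinct records give distinct nonzero states. Let $Z=\{-q,\dots,q\}$ with $q=K\|A\|+H$, and let $T=n+h+3$.

At stage 1 the state $0$ costs one, and a record with $y=1$ and $s=a_{i0}$ costs zero. Later, the transition from $0$ to $0$ costs zero. So does a transition between records of the same mode $i$ that obeys the rule for its stage:

- At stage $j+1$, for $1\le j\le n$, the new $y$ lies in $\{0,1\}$ and $s$ increases by $a_{ij}y$. If $j\in\mathcal J$, then $y=\xi_{j+1}$.
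- At the next $h$ stages, $y=0$ and $s$ is kept. The coins of these stages encode a row index $\iota$. If $i\ge1$, each coin must agree with the corresponding digit of the code of $i$.
- At stage $T-1$, $s$ is kept. We require $y=s$ if $i\ge1$, and $y\le0$ if $i=0$.
- At stage $T$, $y=0$, $s$ is kept, and $\xi_T=\mathbf 1_{\{i\ge1\}}$.

All other initial states and transitions are *illegal* and cost $M$.

The zero trajectory costs one. A policy with $z_1\ne0$ makes an illegal move with probability at least $1/2$, because of the last coin. Thus $V=1$.

For the nodal bound put $m_t=Ky_t$, where $y_1=1$, $y_{j+1}=\xi_{j+1}$ for $j\in\mathcal J$, and $y_t=0$ otherwise. Every node admits a move of cost zero with these values of $y$: take $s=0$ and mode $0$, except that the last transition uses mode $\xi_T$. Averaging over the sign gives the required means. Hence $D^d=0$.

Let $\Phi$ be true, with $\beta_j=\xi_{j+1}$. In each scenario use mode $\iota$ if $\xi_T=1$ and mode $0$ otherwise. Choose $y_{j+1}=v_j$, $y_{T-1}=(Av)_\iota\le0$, and a uniformly random sign. All moves cost zero, and the means $Ky_t$ are nonanticipative. Hence $D^{na}=0$.

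Let $\Phi$ be false and take a relaxed solution. In each scenario let $\eta$ be the probability of an illegal move. Let $\theta$ be the probability of a legal trajectory of records, and let $Y_t$ be the integral of $y_t$ over these trajectories. Then $Y_1=\theta$ and

$$|m_t/K-Y_t|\le d:=\frac{\theta}{2B_2}+2\|A\|\eta.\tag{12}$$

Fix $\xi_2,\dots,\xi_{n+1}$, and let $e$ be the sum of $d$ over the $4r$ continuations. Put $w_j=m_{j+1}/K$. By (12), $w_j\ge-e$ for all $j$, and $|w_j-\beta_jw_0|\le2e$ for $j\in\mathcal J$.

In a continuation with row index $\iota$ and $\xi_T=1$ we have $\sum_ja_{\iota j}Y_{j+1}=Y_{T-1}$. If we change the last coin, $m_{T-1}$ stays the same and $Y_{T-1}$ becomes nonpositive. Therefore

$$(Aw)_\iota\le(\|A\|+2)e.$$

Lemma 3.1, with $\mathcal G_j=\mathcal F_{j+1}$, gives $w_0\le4rB(\|A\|+2)\,\mathbb Ed$. Using (12) for $t=1$, we obtain

$$\mathbb E\theta\le B_2\,\mathbb Ed=\tfrac12\mathbb E\theta+2\|A\|B_2\,\mathbb E\eta,$$

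that is, $\mathbb E\theta\le(M-1)\mathbb E\eta$. The cost is at least $\mathbb E(1-\theta-\eta+M\eta)\ge1$. Hence $D^{na}=1$.

Finally, additional multipliers can only raise the scenario bound, and it cannot exceed $V$. The relaxed solution constructed for true $\Phi$ has all stage costs equal to zero, so it satisfies the additional nonanticipativity constraints. □

In the last formulation the objective is linear and each stage has three integer variables. The nodal bound and the optimal value are known in advance, yet it is PSPACE-hard to decide whether the first inequality in (2) is strict.

## 6 Geographical versus scenario decomposition

For a system of several locations, geographical decomposition dualizes the constraints that couple them. We denote its bound by $D^c$. The inequality $D^{na}\le D^c$ is the subject of [7, Theorem 6.2], where it is expressed through two measures of sensitivity. Unless $\mathrm P=\mathrm{PSPACE}$, no criterion for it can be checked in time polynomial in the stagewise data.

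**Corollary 6.1** *Consider models with two locations and one coupling constraint. The first location is a three-state instance of (1), and the second has a single binary variable. It is PSPACE-hard to distinguish $D^{na}\ge D^c+\frac12$ from $D^{na}\le D^c-\frac12$, even on instances whose optimal value and $D^c$ are computable in polynomial time.*

**Proof:** Let the first location be an instance from Theorem 4.1, with optimal value $V_1$ and duality gap $G$. Thus $G=0$ or $G\ge1$. The second location has a first-stage variable $x\in\{0,1\}$ with cost $x$, and the coupling constraint is $x\ge\frac12$. The optimal value is $V_1+1$.

Geographical decomposition solves the first location exactly and convexifies the second, so $D^c=V_1+\frac12$. Scenario decomposition keeps the coupling constraint in every subproblem, so $D^{na}=V_1-G+1$. Hence $D^{na}-D^c=\frac12-G$. □
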